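# Finite-Memory Methods for Bayesian Chance-Constrained Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline reinforcement learning with independent Dirichlet posteriors on the transition probabilities. A policy must meet $m$ return requirements jointly, with a prescribed posterior probability. The case $m=1$ is the percentile criterion. With $n$ observations per state-action pair, existing guarantees have error of order $n^{-1/2}$, which is also the error of ignoring the uncertainty. Assuming P $\ne$ NP, we determine the best exponent of $n$ attainable in polynomial time. For every fixed $m$, we compute a policy that keeps $m$ counters and is within $\tilde O(H^3/n)$ of the best history-dependent policy, where $H$ is the effective horizon. This bound does not depend on the number of states, and its exponent of $n$ is optimal. Stationary policies attain it when $m=1$. When $m=2$ they can lose order $\sqrt{H^3/n}$, and the best of them is NP-hard to approximate at that scale. When $m$ is part of the input, the optimal exponent is $1/2$ even with memory.

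## 1 Introduction

A constrained Markov decision problem asks for a policy that meets several requirements with the largest common margin:

$$
\begin{aligned}\text{maximize}\quad & y\\ \text{s.t.}\quad & \rho_i(\pi,P)\ge b_i+y,\quad i\in\{1,\dots,m\}.\end{aligned}\tag{TP}
$$

Here $\rho_i(\pi,P)$ is the expected discounted return of policy $\pi$ for the $i$th reward function under the transition kernel $P$. When $P$ is known, (TP) is a linear program with a stationary optimal policy (Altman, 1999). In offline reinforcement learning, $P$ is known only through data.

A Bayesian decision maker treats $P$ as random and asks that the requirements hold with posterior probability $1-\delta$:

$$
\begin{aligned}\text{maximize}\quad & y\\ \text{s.t.}\quad & \Pr\big(\rho_i(\pi,P)\ge b_i+y,\ i\in\{1,\dots,m\}\big)\ge1-\delta.\end{aligned}\tag{BCP}
$$

For $m=1$, this is the percentile criterion of Delage and Mannor (2010). They proved it NP-hard for general distributions and solved it for Gaussian rewards with known transitions. For independent Dirichlet transitions with $n$ observations per state-action pair, they obtained an approximation with error $O(1/\sqrt{\delta n})$. Later methods based on robust dynamic programming also have guarantees of order $n^{-1/2}$ (see Appendix B).

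The whole effect of the uncertainty is of order $n^{-1/2}$, and substituting the posterior mean into (TP) already attains that rate. These results therefore leave open whether any efficient method captures even the leading-order effect of the chance constraint.

We resolve this question. The table gives the optimal exponent $a$ in an error bound $n^{-a}$ for polynomial-time algorithms, assuming P $\neq$ NP and ignoring logarithmic factors. Error is measured against the best policy in the stated class.

| Policy class | $m=1$ | fixed $m\ge2$ | $m$ part of the input |
|---|---|---|---|
| stationary | $1$ | $1/2$ | $1/2$ |
| history-dependent | $1$ | $1$ | $1/2$ |

With two requirements, then, allowing memory both improves the optimum at leading order and makes it easier to approximate. We do not claim that the horizon and logarithmic factors in our $1/n$ bound are optimal, and we leave these for future work.

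## 2 Gaussian Surrogates for Chance-Constrained Policy Design

The state and action sets are finite, and $x=(s,a)$ denotes a state-action pair. The initial distribution is $\nu$, the discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The rewards $r_i(x)\in[0,1]$ are known, and
$$\rho_i(\pi,P)=\mathbb E^\pi_P\sum_{t\ge0}\gamma^tr_i(x_t).$$
Policies may be randomized and history-dependent. A stationary policy may be randomized but uses only the current state.

Under the posterior, the rows $P_x\sim\mathrm{Dir}(\alpha_x)$ are independent. A zero entry of $\alpha_x$ marks an impossible transition. We assume only that
$$n_x:=\sum_{s'}\alpha_x(s')\ge n\quad\text{for every }x,$$
where $n\ge2$ is an integer. The posterior mean is $\bar P_x=\alpha_x/n_x$. For $\delta\in(0,1/2]$, the *margin* $y(\pi)$ is the largest $y$ feasible for $\pi$ in (BCP). Polynomial time means polynomial in the bit length of the instance and in $n$, $H$ and $1/\delta$.

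There are three obstacles to solving (BCP).

1. *The law of the returns.* Each return is a nonlinear function of arbitrarily many Dirichlet variables. Their parameters may be tiny, so the posterior need not be close to a Gaussian in total variation.

2. *Non-convexity.* A joint chance constraint can be non-convex even for Gaussian data. Let $Z_1,Z_2$ be independent standard normal variables with distribution function $\Phi$, and let $z=\Phi^{-1}(1-\delta)$. The constraints $u_i(Z_i+z)\ge0$ hold jointly with probability $1-\delta$ at $u=(1,0)$ and at $u=(0,1)$. At the midpoint they hold with probability only $(1-\delta)^2$.

3. *Memory.* Adaptive policies are known to help under model uncertainty (Ghosh et al., 2022). Here, occupancy measures do not even determine the leading-order covariance of the returns (see Appendix A).

Jaiswal et al. (2020) proposed replacing the posterior in a joint chance constraint by a log-concave approximation to obtain convex structure. Mannor et al. (2007) expanded the return of a fixed stationary policy around a nominal kernel. We need a Gaussian approximation that holds uniformly over all policies, which we now define.

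Let $T$ be the smallest power of two with $T\ge H\log(nH^2)$, and put $G_i=\sum_{t<T}\gamma^tr_i(x_t)$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the trajectory law of $\pi$ under $\bar P$. Define
$$
\mu_i=\bar{\mathbb E}G_i,\qquad A_{i,x}(s')=\sum_{t<T}\bar{\mathbb P}(x_t=x)\Big(\bar{\mathbb E}[G_i\mid x_t=x,s_{t+1}=s']-\bar{\mathbb E}[G_i\mid x_t=x]\Big).
$$
A *field* $h$ assigns to each $x$ a function $h_x$ on the support of $\bar P_x$ with $\bar P_x\cdot h_x=0$. Each $A_i$ is a field. We use the inner product
$$\langle h,h'\rangle=\sum_{x,s'}\bar P_x(s')h_x(s')h'_x(s')/n_x,$$
with norm $|h|$, and set $\Sigma_{ij}=\langle A_i,A_j\rangle$. The surrogate problem is

$$
\begin{aligned}\text{maximize}\quad & y\\ \text{s.t.}\quad & \Pr\big(X_i\ge b_i+y,\ i\in\{1,\dots,m\}\big)\ge1-\delta,\quad X\sim\mathcal N\big(\mu(\pi),\Sigma(\pi)\big).\end{aligned}\tag{GCP}
$$

Let $y_G(\mu,\Sigma)$ denote the largest feasible $y$ for a given mean and covariance. It increases with $\mu$ and decreases with $\Sigma$ in the semidefinite order. Hence (GCP) reduces to polynomially many convex problems of the form $\mu\ge\mu^\circ$, $\Sigma\preceq\Sigma^\circ$.

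We solve these by Frank–Wolfe iterations with a planning oracle, as in Hazan et al. (2019). The oracle adds running sums to the state, a device also used by Mannor and Tsitsiklis (2011). Our sums are likelihood-ratio scores (Glynn, 1990). The result is a *counter policy*: a mixture of polynomially many deterministic policies, each using the time, the state and $m$ integer counters of polynomial range.

### 2.1 Theoretical properties of (GCP) and (BCP)

Put $\ell=\log(nH/\delta)$. Constants $c,C>0$ are absolute, and $C_m$ depends only on $m$. All proofs are in Appendix C.

**Proposition 2.1.** *Fix $m$ and let $\varepsilon=C_m\ell^5H^3/n$. A deterministic polynomial-time algorithm outputs a list of counter policies such that, for every policy $\pi$, some listed $\pi'$ satisfies*
$$y(\pi')\ge y(\pi)-\varepsilon,\qquad \mathbb E\rho_i(\pi',P)\ge\mathbb E\rho_i(\pi,P)-\varepsilon\quad\text{for all }i.$$
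*It also estimates the margin and the posterior mean returns of each listed policy to within $\varepsilon$.*

The listed policy with the largest estimated margin solves (BCP) to within $3\varepsilon$. One can instead maximize an estimated mean return among the listed policies with estimated margin at least $\varepsilon$. The chosen policy satisfies the joint chance constraint at $y=0$ exactly. Its mean return is at most $3\varepsilon$ below that of any policy with margin at least $3\varepsilon$.

The next two results describe what stationary policies can achieve.

**Proposition 2.2.** *A stationary policy $\hat\pi$ with $y(\hat\pi)\ge\sup_\pi y(\pi)-\varepsilon$, the supremum being over all policies, can be computed in polynomial time in each of these cases:*

*(a) $m=1$ and $\varepsilon=C\ell^5H^3/n$;*

*(b) $m$ is arbitrary, $n\ge H^3$ and $\varepsilon=C(\ell+\log m)^5\sqrt{H^3/n}$.*

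**Proposition 2.3.** *Fix $m\ge2$, $\gamma$, $\delta$ and $n\ge CH$.*

*(a) There is an instance in which every stationary policy has margin at least $c\sqrt{H^3/n}$ below the optimum.*

*(b) It is NP-hard to find a stationary policy whose margin is within $c\sqrt{H^3/n}$ of the best stationary margin.*

Finally, the exponent of $n$ in Proposition 2.1 cannot be improved, and the restriction to fixed $m$ cannot be dropped.

**Proposition 2.4.** *Fix $\gamma$, $\delta$ and $\eta>0$, and let $n$ be given in unary. Over all policies, and also over stationary policies, it is NP-hard to solve (BCP)*

*(a) to within $n^{-1-\eta}$ when $m=1$;*

*(b) to within $n^{-1/2-\eta}$ when $m$ is part of the input.*

The instances in Proposition 2.4(a) use Dirichlet parameters smaller than one, as arise when a weak prior covers an unobserved transition.

## A A Policy Design Problem

The following balancing problem shows why memory matters. A system waits for a shock, incurs a deficit or a surplus, and must offset it at one of several facilities. Take $r_1=\frac12+w$, $r_2=\frac12-w$ and $b_1=b_2=H/2$. The two requirements then ask that the expected discounted sum of $w$ be close to zero.

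Let $E_1,\dots,E_k$ be sets of facilities. Let $d$ be the least integer with $\beta:=\gamma^d\le1/2$, so that $\beta\ge1/4$.

- The initial state $s_0$ has one action and $w=0$. Its Dirichlet parameter is $\gamma n$ for staying, and $n/(2kH)$ for entering each of the $2k$ branches $(E_j,\pm)$.
- Branch $(E_j,\pm)$ is a path of $d$ states with $w=\mp\beta/(2(1-\beta))$. At its last state, the policy chooses a facility in $E_j$.
- Each facility is an absorbing state with two actions, giving $w=1/2$ and $w=-1/2$.

Every row other than that of $s_0$ has a single positive parameter, equal to $n$.

A policy that remembers the sign of the branch can give every branch $w$-value zero. Its margin is $0$, which is optimal.

Under a stationary policy, facility $e$ has $w$-value $H\tau_e/2$ for some $\tau_e\in[-1,1]$. Branch $(E_j,\pm)$ then has value
$$V_{j,\pm}=\tfrac{\beta H}{2}(\bar\tau_{j,\pm}\mp1),\tag{1}$$
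where $\bar\tau_{j,\pm}$ is a convex combination of $\{\tau_e:e\in E_j\}$. With a single facility, the two branch values cannot both vanish. The policy can balance them under $\bar P$, but it remains exposed to the unknown shock probabilities.

## B Other Data-Driven Approaches to (TP)

*Plug-in planning* solves (TP) at $\bar P$. It is the algorithm in Proposition 2.2(b).

*Robust planning* optimizes against an ambiguity set built from the posterior (Petrik and Russel, 2019; Behzadian et al., 2021). Lobo et al. (2023) instead apply a quantile in each Bellman update. Their asymptotic loss bound is of order $\sqrt{\log(S/\delta)/n}$ for $S$ states, with problem-dependent factors. These methods treat $m=1$ and return stationary policies. Benyamine et al. (2026) give a recent account of related criteria.

*Joint chance constraints* with random costs and known transitions are studied by Varagapriya et al. (2023). There the returns are linear in the uncertain parameters and are determined by the occupancy measure. With uncertain transitions and $m\ge2$, Proposition 2.3(a) rules out a rate better than $n^{-1/2}$ for any method that returns a stationary policy.

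## C Proofs

### C.1 Proof of Proposition 2.1

Write $\varepsilon_0=\ell^5H^3/n$, and let $\|\cdot\|_p$ be the $L^p$ norm under the posterior. Note that $T\le4H\ell$ and $\gamma^TH^2\le1/n$.

For a field $h$, the process
$$S_h(t)=\sum_{j<t}h_{x_j}(s_{j+1})/n_{x_j}$$
is a martingale under $\bar{\mathbb P}$. Orthogonality of its increments, and conditioning on $(x_t,s_{t+1})$, give
$$\bar{\mathbb E}S_h(T)^2\le\frac Tn|h|^2,\qquad \langle A_i,h\rangle=\bar{\mathbb E}[G_iS_h(T)].\tag{2}$$
Since $0\le G_i\le H$, it follows from (2) and the definition of $A_i$ that
$$|A_i|\le H\sqrt{T/n},\qquad\sum_x\|A_{i,x}\|_\infty\le HT.\tag{3}$$

We first bound the nonlinear part of the return. To do so we regard a posterior moment as a rational function of the inverse sample size, much as Chen et al. (2024) treat inverse dimension for random matrices.

**Definition C.1.** An *experiment* is a randomized procedure with $K$ rounds, finitely many possible runs and a real output. In each round it may draw one sample from a row $P_x$ of its choice. It has no other access to $P$. It has *rate* $\Lambda$ if, given any past, it samples in round $j$ with probability at most $\zeta_j$, where the $\zeta_j$ are constants with $\sum_j\zeta_j\le\Lambda$.

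**Lemma C.1.** *Let $\varphi(P)$ be the mean output of an experiment with $K$ rounds, rate $\Lambda\ge1$ and output in $[-M,M]$. Suppose $\varphi(P)=O(\|P-\bar P\|^{2p})$ for an integer $p\ge1$. Then*
$$|\mathbb E\varphi(P)|\le e^2M(2\Lambda K/n)^p.$$

*Proof.* Put $R=n/(2\Lambda K)$. The claim is trivial if $R\le1$, so assume $R>1$.

For $\omega>0$, let $\chi(\omega)$ be the mean of $\varphi$ when the rows have laws $\mathrm{Dir}(\alpha_x/\omega)$. After integrating out $P$, a sample from row $x$ equals $s'$ with conditional probability
$$\frac{\bar P_x(s')+\omega N(x,s')/n_x}{1+\omega N(x)/n_x}.$$
Here $N(x,s')$ counts earlier such samples and $N(x)=\sum_{s'}N(x,s')\le K$. Summing over runs extends $\chi$ to a rational function with no pole in the complex disk $|\omega|\le R$.

On this disk, $|\omega|N(x)/n_x\le1/(2\Lambda)\le1/2$. The moduli of the displayed weights therefore sum to at most
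$$\frac{1+1/(2\Lambda)}{1-1/(2\Lambda)}\le1+\frac2\Lambda.$$
Backward induction over the rounds gives $|\chi(\omega)|\le M\prod_j(1+2\zeta_j/\Lambda)\le e^2M$.

As $\omega\downarrow0$, the central moments of order $2p$ of the Beta marginals are $O(\omega^p)$. Hence $\chi$ has a zero of order at least $p$ at $0$. The maximum principle applied to $\chi(\omega)/\omega^p$ gives $|\chi(1)|\le e^2MR^{-p}$. ∎

**Lemma C.2.** *Let $L_i=\sum_xP_x\cdot A_{i,x}$. For every policy and every even $p\ge2$,*
$$\|\rho_i-\mu_i-L_i\|_p\le Cp^2\ell^3H^3/n.$$

*Proof.* Drop the index $i$. Let $F_\zeta$ be the mean of $G$ under the kernel $\bar P+\zeta(P-\bar P)$. Let $F^{(t)}$ be its mean when the transition at time $t$ uses $P$ and all others use $\bar P$. Then $|\rho-F_1|\le1/n$ and $L=\sum_{t<T}(F^{(t)}-\mu)$. The mean of $G$ is affine in the kernel used at each time, so the linear term of $F_\zeta$ in $P-\bar P$ is $\zeta L$.

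Define
$$D_\zeta=F_\zeta-2F_{\zeta/2}+\mu\quad(\zeta=1,\tfrac12,\dots,\tfrac2T),\qquad D_{1/T}=F_{1/T}-\frac1T\sum_{t<T}F^{(t)}.$$
These polynomials have no constant or linear term in $P-\bar P$. Telescoping gives
$$F_1-\mu-L=\sum_{\zeta\in\{1,1/2,\dots,1/T\}}D_\zeta/\zeta.$$

We can simulate $F_\zeta$ by drawing each transition from $P$ with probability $\zeta$ and from $\bar P$ otherwise. We can simulate $T^{-1}\sum_tF^{(t)}$ with one sample from $P$. Thus each $D_\zeta$ is the mean output of an experiment with $2T$ rounds, rate $2\zeta T$ and output in $[-2H,2H]$.

Multiplying the outputs of $p$ runs, independent given $P$, yields an experiment with mean $D_\zeta^p$. It has $2pT$ rounds and rate $2p\zeta T\ge1$. By Lemma C.1,
$$\|D_\zeta\|_p\le16e\,p^2\zeta HT^2/n.$$
Summing over the $1+\log_2T\le C\ell$ values of $\zeta$ proves the lemma. ∎

For a random vector $X\in\mathbb R^m$, put $W(X)=\min_i(X_i-b_i)$ and
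$$q_t(X)=\sup\{y:\Pr(W(X)\ge y)\ge1-t\}.$$
Let $B^\lambda$ denote the closed $\lambda$-neighborhood of $B$. Call $X$ and $X'$ *$\lambda$-close* if $\Pr(X\in B)\le\Pr(X'\in B^\lambda)+\delta/n$ for all Borel $B$, and likewise with $X,X'$ exchanged.

**Lemma C.3.** *Suppose $X,X'$ are $\lambda$-close and $X'$ is Gaussian with coordinate standard deviations at most $\sigma$. Then $|q_\delta(X)-q_\delta(X')|\le\lambda+C\sigma/n$.*

*Proof.* Put $\delta_\pm=\delta\pm\delta/n\in[\delta/2,3/4]$. Since $W$ is $1$-Lipschitz,
$$q_{\delta_-}(X')-\lambda\le q_\delta(X)\le q_{\delta_+}(X')+\lambda.$$
The variable $W(X')$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Gaussian isoperimetry (Borell, 1975) says that the $u$-neighborhood of a set of standard Gaussian measure $\Phi(v)$ has measure at least $\Phi(v+u)$. Hence
$$q_{\delta_+}(X')-q_{\delta_-}(X')\le\sigma\big(\Phi^{-1}(\delta_+)-\Phi^{-1}(\delta_-)\big)\le C\sigma/n,$$
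because $(\Phi^{-1})'(t)\le C/t$ for $t\le3/4$. ∎

**Lemma C.4.** *Every policy satisfies $|y(\pi)-y_G(\mu,\Sigma)|\le C_m\varepsilon_0$ and $|\mathbb E\rho_i-\mu_i|\le C\varepsilon_0$.*

*Proof.* The second claim follows from Lemma C.2, since $\mathbb EL_i=0$.

For the first, we use the following theorem of Zaitsev (1987). Let $X$ be a finite sum of independent centered vectors $\xi\in\mathbb R^m$, each satisfying
$$\big|\mathbb E(v\cdot\xi)^2(w\cdot\xi)^{k-2}\big|\le\tfrac12k!\,(\tau|w|)^{k-2}\,\mathbb E(v\cdot\xi)^2\qquad(v,w\in\mathbb R^m,\ k\ge3).$$
Let $Z$ be centered Gaussian with the same covariance as $X$. Then, for all Borel $B$ and $\lambda>0$,
$$\Pr(X\in B)\le\Pr(Z\in B^\lambda)+C_me^{-\lambda/(C_m\tau)},$$
and likewise with $X,Z$ exchanged.

Write $P_x=Y_x/M_x$, where the $Y_x(s')\sim\mathrm{Gamma}(\alpha_x(s'),1)$ are independent. Their sum $M_x$ is independent of $P_x$. Set
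$$L_i^\circ=\sum_xA_{i,x}\cdot(Y_x-\alpha_x)/n_x=\sum_x(P_x\cdot A_{i,x})M_x/n_x.$$
The vector $L^\circ$ has covariance $\Sigma$.

Split each Gamma variable into independent pieces of shape $a\le1$. For such a piece $Y$ and $k\ge3$,
$$\mathbb E|Y-a|^k\le\mathbb EY^k+a^k\le2a\,k!\le\tfrac12k!\,4^{k-2}\operatorname{Var}Y.\tag{4}$$
By (3), Zaitsev's theorem applies to $L^\circ$ with $\tau=4\sqrt m\,HT/n$.

Bernstein's inequality and (4) give $\|v\cdot(Y_x-\alpha_x)\|_p\le Cp\sqrt{n_x}\|v\|_\infty$ for any vector $v$. In particular, $\|1-M_x/n_x\|_p\le Cp/\sqrt n$. By independence and $\|M_x/n_x\|_p\ge1$, we also have $\|P_x\cdot A_{i,x}\|_p\le Cp\|A_{i,x}\|_\infty/\sqrt n$.

Multiplying these bounds and summing with (3) gives $\|L_i-L_i^\circ\|_p\le Cp^2HT/n$. Together with Lemma C.2,
$$\|\rho_i-\mu_i-L_i^\circ\|_p\le Cp^2\ell^3H^3/n.\tag{5}$$

Take the least even $p\ge\log(2mn/\delta)$. By Markov's inequality, $|\rho-\mu-L^\circ|\le C_m\varepsilon_0$ except with probability $\delta/(2n)$. Zaitsev's theorem with $\lambda=C_m\ell\tau$ now shows that $\rho$ and $\mathcal N(\mu,\Sigma)$ are $C_m\varepsilon_0$-close. Apply Lemma C.3 with $\sigma=H\sqrt{T/n}$. ∎

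**Lemma C.5.** *If $0\prec\Sigma\preceq\Sigma'$, then $y_G(\mu,\Sigma)\ge y_G(\mu,\Sigma')$.*

*Proof.* Let $X\sim\mathcal N(\mu,\Sigma)$ and $Z\sim\mathcal N(0,\Sigma'-\Sigma)$ be independent. Fix $y$ and let $O=\{v:v_i\ge b_i+y\text{ for all }i\}$.

Ehrhard's inequality (1983) states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Thus $f(v)=\Phi^{-1}(\Pr(X+v\in O))$ is finite and concave. With $g$ a supergradient at $0$,
$$\Pr(X+Z\in O)\le\mathbb E\,\Phi\big(f(0)+g\cdot Z\big)=\Phi\left(\frac{f(0)}{\sqrt{1+\operatorname{Var}(g\cdot Z)}}\right).$$
If the left side is at least $1-\delta\ge1/2$, then $f(0)\ge0$. The right side is then at most $\Phi(f(0))=\Pr(X\in O)$. ∎

Let $\mathcal K$ be the set of pairs $(\mu,A)$ of all policies. By (2), choosing between policies with an initial coin toss averages their pairs. Hence $\mathcal K$ is convex.

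**Lemma C.6.** *Fix $m$. Given $\lambda\in\mathbb R^m$, fields $h_1,\dots,h_m$ and $\theta>0$, one can maximize $\lambda\cdot\mu+\sum_i\langle A_i,h_i\rangle$ over $\mathcal K$ to within $\theta$. The time is polynomial, with an additional polynomial dependence on $1/\theta$ and $\max_i\|h_i\|_\infty$. The output is a deterministic policy with $m$ counters, together with its pair $(\mu,A)$.*

*Proof.* By (2) and the martingale property, the objective equals
$$\bar{\mathbb E}\sum_{t<T}\gamma^t\sum_ir_i(x_t)\big(\lambda_i+S_{h_i}(t)\big).$$
Round each $\lambda_i$ and each possible increment of $S_{h_i}$ to a multiple of $\theta/(2mH(T+1))$. This changes the objective of every policy by at most $\theta/2$.

Each rounded sum takes polynomially many values. The rounded problem is therefore a finite-horizon MDP on polynomially many states $(s,S_1,\dots,S_m)$, which backward induction solves. Forward and backward recursions in this MDP give the probabilities and conditional means that define $(\mu,A)$. ∎

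*Proof of Proposition 2.1.* Put $\kappa=n^{-2}$. By (3), there is a grid of polynomially many targets $(\mu^\circ,\Sigma^\circ)$ such that every policy has a target with
$$\mu-\kappa\mathbf 1\le\mu^\circ\le\mu,\qquad\Sigma\preceq\Sigma^\circ\preceq\Sigma+\kappa I.$$
For example, round $\mu$ down to multiples of $\kappa$, and round the entries of $\Sigma+\kappa I/2$ to multiples of $\kappa/(4m)$.

For each target, minimize over $\mathcal K$ the function
$$\Psi(\mu,A)=|(\mu^\circ-\mu)_+|^2+\|(\Sigma(A)-\Sigma^\circ)_+\|_F^2,$$
where the second positive part is spectral.

The map $A\mapsto\Sigma(A)$ is convex in the semidefinite order, since $v^\top\Sigma v=|\sum_iv_iA_i|^2$. The function $\|M_+\|_F^2$ is the squared distance from $M$ to the negative semidefinite cone. It is convex and nondecreasing, with Lipschitz gradient $2M_+$. Hence $\Psi$ is convex, and
$$\nabla_{A_i}\Psi=4\sum_j[(\Sigma-\Sigma^\circ)_+]_{ij}A_j.$$
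By (3), the entries of this gradient are polynomially bounded on $\mathcal K$. So is the product $Q$ of the squared diameter of $\mathcal K$ and the Lipschitz constant of $\nabla\Psi$ on $\mathcal K$.

Run Frank–Wolfe with steps $a_j=2/(j+2)$, using Lemma C.6 with $\theta=\kappa^2/2$. The oracle rounds its input, so gradients are needed only to inverse-polynomial accuracy. The optimality gaps satisfy
$$e_{j+1}\le(1-a_j)e_j+a_j\theta+a_j^2Q/2,$$
and therefore $e_j\le\theta+2Q/(j+2)$ for $j\ge1$. After polynomially many steps the gap is at most $\kappa^2$. Add the resulting mixture to the list.

Now take any policy $\pi$, with moments $(\mu,\Sigma)$, and consider its target. There $\min\Psi=0$, so the listed policy $\pi'$ satisfies
$$\mu'\ge\mu-2\kappa\mathbf 1,\qquad\Sigma'\preceq\Sigma+2\kappa I.$$
Lemma C.5 gives
$$y_G(\mu',\Sigma'+\kappa I)\ge y_G(\mu,\Sigma+3\kappa I)-2\kappa.$$
Adding independent Gaussian noise of covariance at most $3\kappa I$ yields a vector that is $C_m\sqrt\ell/n$-close to the original. By Lemma C.3, removing the multiples of $I$ costs at most $C_m\varepsilon_0$. Lemma C.4 now gives both inequalities of the proposition.

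For the estimates, use $\mu'$ and $y_G(\mu',\Sigma')$. To evaluate the latter, discretize the $m$-dimensional Gaussian to a $1/n$-close distribution with polynomially many atoms, and apply Lemma C.3. ∎

### C.2 Proof of Proposition 2.2

*Part (a).* Drop the index $i$ and put $z=\Phi^{-1}(1-\delta)\le\sqrt{2\ell}$, so that $y_G=\mu-b-z|A|$. Let $V$ be the optimal value function under $\bar P$. For $x=(s,a)$, define
$$g(x)=V(s)-r(x)-\gamma\bar P_x\cdot V\in[0,H],\qquad\psi_x=\gamma(V-\bar P_x\cdot V),\qquad\sigma_x^2=\bar P_x\cdot\psi_x^2/n_x.$$
The discounted occupancy measures $u$ of all policies under $\bar P$ form a polytope, and each is realized by a stationary policy (Altman, 1999). On this polytope, consider the convex function
$$J(u)=u\cdot g+z|u\sigma|_2,$$
where $u\sigma$ is the coordinatewise product. Let $J^*$ be its minimum. The algorithm returns a stationary policy with $J(u)\le J^*+1/n$. This is a second-order cone program of the type used by Delage and Mannor (2010) for Gaussian rewards.

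Take any policy and let $\Gamma=\sum_t\gamma^tg(x_t)$. Telescoping gives
$$\sum_t\gamma^tr(x_t)=V(s_0)+\sum_t\gamma^t\psi_{x_t}(s_{t+1})-\Gamma.$$
Thus $|\mu-\nu\cdot V+u\cdot g|\le1/n$.

Multiply the same identity by $S_h(T)$ and take expectations. The term $V(s_0)$ contributes zero. The martingale term contributes $\langle u_T\psi,h\rangle$, where $u_T$ is the discounted occupancy up to time $T$. By (2), Cauchy–Schwarz and $\gamma^TH^2\le1/n$,
$$\big||A|-|u\sigma|_2\big|\le\sqrt{T/n}\,(\bar{\mathbb E}\Gamma^2)^{1/2}+2\sqrt T/n.\tag{6}$$

By the minimax theorem, there is $\theta\ge0$ with $|\theta|_2\le z$ and $J^*=\min_uu\cdot(g+\theta\sigma)$. Let $U\ge0$ be the optimal cost-to-go for the cost $g+\theta\sigma$ under $\bar P$, so that $\nu\cdot U=J^*$.

A policy greedy for $V$ has $\Gamma=0$ from every initial state. Applying (3) and (6) to it gives $\|U\|_\infty\le2zH\sqrt{T/n}$.

The reduced costs
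$$g'(x)=g(x)+\theta_x\sigma_x+\gamma\bar P_x\cdot U-U(s)$$
are nonnegative, and
$$u\cdot g'=u\cdot(g+\theta\sigma)-J^*\le J(u)-J^*.$$
Moreover, $g\le\min(g',H)+\|U\|_\infty$. The discounted sum of $\min(g',H)$ is at most $H^2$ and has mean at most $J(u)-J^*$. Therefore
$$(\bar{\mathbb E}\Gamma^2)^{1/2}\le H\sqrt{J(u)-J^*}+2zH^2\sqrt{T/n}.$$
Insert this into (6), and use the arithmetic-geometric mean inequality and Lemma C.4. Every policy then satisfies
$$\big|y(\pi)-(\nu\cdot V-b-J(u))\big|\le\tfrac12\big(J(u)-J^*\big)+C\varepsilon_0.$$
So every margin is at most $\nu\cdot V-b-J^*+C\varepsilon_0$. The returned policy has margin at least $\nu\cdot V-b-J^*-C\varepsilon_0$.

*Part (b).* Bernstein's inequality, (3) and (4) give $\|L_i^\circ\|_p\le Cp(H\sqrt{T/n}+HT/n)$. Combine this with (5), taking $p$ of order $\log(2m/\delta)$ and using $n\ge H^3$. For each policy, with probability at least $1-\delta/2$,
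$$\max_i|\rho_i(\pi,P)-\rho_i(\pi,\bar P)|\le C(\ell+\log m)^5\sqrt{H^3/n}.$$
Hence $y(\pi)$ is within this amount of $\min_i(\rho_i(\pi,\bar P)-b_i)$. The linear program (TP) at $\bar P$ maximizes the latter with a stationary policy. ∎

### C.3 Proof of Proposition 2.3

Duplicating a requirement changes nothing, so take $m=2$ and use the instance of Appendix A. Given a stationary policy, color facility $e$ according to whether $\tau_e>0$.

We claim that, if at least one tenth of the sets $E_j$ are monochromatic, then $y(\pi)\le-2c\sqrt{H^3/n}$.

By (1), each monochromatic set has a branch with $|V_{j,\pm}|\ge\beta H/2\ge H/8$. Also, $|V_{j,\pm}|\le H$ for all branches. Represent the row of $s_0$ by independent Gamma variables with total $M$, writing $Y_{j,\pm}$ for those of the branches. Solving the Bellman equation at $s_0$ gives
$$\min_i(\rho_i-b_i)=-\frac{\gamma|N|}{D},\qquad N=\sum Y_{j,\pm}V_{j,\pm},\qquad D=(1-\gamma)M+\gamma\sum Y_{j,\pm}.$$

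Since $\mathbb ED\le2n/H$, we have $D\le16n/H$ with probability at least $7/8$. The variance of $N$ is
$$v=\frac{n}{2kH}\sum V_{j,\pm}^2\ge\frac{nH}{1280}.$$
Split the Gamma variables as in (4) and apply the Berry–Esseen theorem. The law of $N$ is within $CH/\sqrt v\le C\sqrt{H/n}$ of a Gaussian law of variance $v$ in Kolmogorov distance. When $n/H$ exceeds a large enough constant, this gives $\Pr(|N|\le\sqrt v/10)\le1/4$.

Thus $\gamma|N|/D\ge2c\sqrt{H^3/n}$ with probability at least $5/8>\delta$, which proves the claim.

For (a), take one set containing one facility. That set is always monochromatic, while a policy with memory has margin $0$.

For (b), Håstad (2001) proved that it is NP-hard to distinguish between the following cases for a family of four-element sets:

- some two-coloring leaves no set monochromatic;
- every two-coloring leaves at least one tenth of the sets monochromatic.

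In the first case, set $\tau_e=\pm1$ according to the coloring, and let each branch choose a facility of its own sign. All branch values vanish, so this stationary policy has margin $0$. By the claim, any stationary policy within $c\sqrt{H^3/n}$ of optimal yields a coloring with fewer than one tenth of the sets monochromatic. This distinguishes the two cases. ∎

### C.4 Proof of Proposition 2.4

Given a graph and an integer $d$, it is NP-hard to distinguish whether some vertex cover has size at most $d$ or every cover has size at least $1.1d$ (Håstad, 2001). Let the graph have $k$ edges. We may assume that $1\le d\le k$ and that $k$ exceeds a constant depending on $\delta$. Put
$$n=k^{\lceil41/\eta\rceil},\qquad\lambda=-\log(1-\delta).$$

The process starts at a uniformly random edge, where the policy chooses an endpoint $v$ and moves there. From $v$ it moves to one of two absorbing states, $v^+$ with unknown probability $B_v$ and $v^-$ otherwise. All other rows are deterministic, with parameter $n$.

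Let $u_v$ be the probability of reaching $v$. For every policy, $u$ does not depend on $P$, and
$$\mathcal C(u)=\{v:u_v\ge1/(2k)\}$$
is a vertex cover. Conversely, any cover supports the vector $u$ of some stationary policy. It therefore suffices to separate the margins of policies supported on at most $d$ vertices from those with $|\mathcal C(u)|\ge1.1d$.

*Part (a).* Give reward $1$ to the states $v^-$ and $0$ to all others, and take $b=0$. Then
$$\rho=\gamma^2H(1-X),\qquad X=\sum_vu_vB_v.$$
Let $B_v\sim\mathrm{Beta}(a,n)$, where $a\le1$ is rational and
$$\lambda/41.8<ad\log k\le\lambda/41.$$
The distribution function of $B_v$ is
$$F(t)=\prod_{j=1}^{n-1}\Big(1+\frac aj\Big)\int_0^ta\,s^{a-1}(1-s)^{n-1}\,ds.$$
The product lies in $[n^a,(en)^a]$. For $nt\le1$, the integral lies in $[t^a/(1+a),t^a]$. Hence
$$(nt/e)^a\le F(t)\le(ent)^a\qquad(nt\le1).$$

Set $t=k^{-40}/n$. If $u$ is supported on at most $d$ vertices, then
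$$\Pr(X\le t)\ge F(t)^d\ge k^{-41ad}\ge1-\delta.$$
If $|\mathcal C(u)|\ge1.1d$, then, using $k\ge4e$,
$$\Pr(X\le2t)\le F(4kt)^{1.1d}\le k^{-41.8ad}<1-\delta.$$
The margins in the two cases differ by at least $\gamma^2Ht\ge\frac k2n^{-1-\eta}$, as required.

*Part (b).* Let $B_v\sim\mathrm{Beta}(n,n)$. Its density is at most $2\sqrt n$, and its survival function $\bar F$ is a polynomial. By bisection, find a rational $q$ with
$$e^{-\lambda/d}\le\bar F(q)\le e^{-\lambda/(1.01d)}.$$
Introduce one requirement per vertex. The reward $r_v$ is $1$ at $v^+$, $0$ at $v^-$ and $q$ elsewhere, and $b_v=qH$. Then
$$\rho_v-b_v=\gamma^2Hu_v(B_v-q).$$

If $u$ is supported on at most $d$ vertices, all requirements hold with probability at least $\bar F(q)^d\ge1-\delta$. So $y(\pi)\ge0$.

Now set $t=k^{-3}n^{-1/2}$. For large $k$,
$$\bar F(q-2kt)\le e^{-\lambda/(1.01d)}+4k^{-2}<e^{-\lambda/(1.1d)}.$$
If $|\mathcal C(u)|\ge1.1d$, it follows that
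$$\Pr\Big(\min_vu_v(B_v-q)\ge-t\Big)\le\bar F(q-2kt)^{1.1d}<1-\delta.$$
Hence $y(\pi)\le-\gamma^2Ht\le-\frac k2n^{-1/2-\eta}$, which gives the required separation. ∎
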